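# Sharp Rates for the Unmodified Distributed Nesterov Recursion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed Nesterov gradient descent, each agent keeps its last two iterates and transmits one vector per iteration. Ren, Wang and Shi showed that this recursion needs $O(\sqrt\kappa\,\epsilon^{-1/2}\ln\epsilon^{-1})$ iterations on strongly convex problems and has error $O(\sqrt\kappa/k)$ on convex ones, where $\kappa$ is the graph condition number. We improve both results by changing only the scalar coefficients. With momentum in $[0,1]$ and convex local objectives, we obtain errors $O((\sqrt{\kappa Q}/k)^4)$ and $O((\sqrt\kappa/k)^{4/3})$ at every iteration, where $Q$ is the condition number of the objective. On every connected graph, these are the best bounds valid at every iteration in this regime. With momentum of either sign and a varying consensus coefficient, the same recursion converges linearly to the exact solution in the strongly convex case. In the convex case it has error $O(\kappa\ln(nk)/k^2)$ for $n$ agents. These last two guarantees hold at prescribed iterations, and they improve the communication bounds of the accelerated multi-consensus penalty methods.

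## 1 Introduction

Many estimation, learning and control tasks ask a network of agents to minimize a sum of private objectives by exchanging messages with their neighbors. The simplest method is distributed gradient descent (DGD) [2], which alternates averaging with local gradient steps. A constant step size leaves DGD with a bias [3]. Primal-dual and gradient tracking methods remove the bias by adding a correction variable [4–6].

Nesterov's momentum [7] has been combined with each of these families. Measured in communication rounds, the known results are as follows.

(i) *Strongly convex objectives.* DNGD-SC of Ren, Wang and Shi [1] needs $O(\sqrt\kappa\,\epsilon^{-1/2}\ln\epsilon^{-1})$ rounds. Long consensus phases reduce this to $O(\ln^2\epsilon^{-1})$ for NEAR-DGD$^+$ [8] and to $O(\sqrt{\kappa Q}\ln^2\epsilon^{-1})$ for the penalty method APM-C [9]. Methods that store both a momentum and a correction variable [10, 11] attain or nearly attain the lower bound $\Omega(\sqrt{\kappa Q}\ln\epsilon^{-1})$ of [12].

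(ii) *Convex objectives.* D-NG [13] has error $O(\ln k/k)$, and DNGD-C [1] has error $O(\sqrt\kappa/k)$. With consensus phases, D-NC [13] and APM-C need $O(\epsilon^{-1/2}\ln\epsilon^{-1})$ rounds. Accelerated gradient tracking [14] stores more vectors and attains the optimal order $\sqrt{\kappa/\epsilon}$.

The recursion studied in [1] is attractive because it has no correction variable to store, transmit or initialize. We ask how fast it can be made without changing its form. Our contributions are the following.

(i) We determine the best rate valid at every iteration in the usual coefficient regime, including its dependence on $\kappa$ and $Q$ (Theorems 1 and 2). For convex problems the exponent is $4/3$, compared with $1$ in [1]. For strongly convex problems the iteration count is of order $\epsilon^{-1/4}$, and $\epsilon$ need not be known in advance.

(ii) Outside this regime, we show that periodic coefficients remove the bias entirely (Theorem 3). We then let one stored vector carry the momentum and the bias correction together. This improves both communication bounds of APM-C by a factor of order at least $\sqrt{\ln\epsilon^{-1}}$ (Theorem 4).

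Table 1 summarizes the comparison. We do not surpass the methods with additional states in the last row of each panel.

**Table 1.** Rounds needed for accuracy $\epsilon\to0$. For our results every iteration is counted, whether or not it communicates.

*(a) Strongly convex optimization*

| Algorithm | Rounds | Extra requirement |
|---|---|---|
| DNGD-SC [1] | $O(\sqrt\kappa\,\epsilon^{-1/2}\ln\epsilon^{-1})$ | $\epsilon$ known |
| **Theorem 1** | $O(\sqrt{\kappa Q}\,\epsilon^{-1/4})$ | convex $f_i$ |
| APM-C [9] | $O(\sqrt{\kappa Q}\ln^2\epsilon^{-1})$ | inner loop, strongly convex $f_i$ |
| **Theorem 3** | $O(\sqrt\kappa\,Q\ln\epsilon^{-1})$ | prescribed output times |
| **Theorem 4** | $O(\sqrt{\kappa Q}\ln^{3/2}\epsilon^{-1})$ | $\epsilon$ known, convex $f_i$ |
| OPAPC [10] | $O(\sqrt{\kappa Q}\ln\epsilon^{-1})$ | more states, strongly convex $f_i$ |

*(b) Convex optimization*

| Algorithm | Rounds | Extra requirement |
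|---|---|---|
| DNGD-C [1] | $O(\sqrt\kappa\,\epsilon^{-1})$ | none |
| **Theorem 1** | $O(\sqrt\kappa\,\epsilon^{-3/4})$ | none |
| APM-C [9] | $O(\sqrt{\kappa/\epsilon}\,\ln\epsilon^{-1})$ | inner loop |
| **Theorem 4** | $O(\sqrt{\kappa/\epsilon}\,\ln^{1/2}\epsilon^{-1})$ | prescribed output times |
| Acc-GT [14] | $O(\sqrt{\kappa/\epsilon})$ | more states |

Several ingredients come from earlier work. The penalty interpretation of DGD is used in [1, 3, 9], and our energy functions descend from [7, 15]. The fact that the bias enters the objective quadratically underlies the $k^{-2/3}$ rate of unaccelerated DGD [16]. Chebyshev filtering is taken from [12]. The cycle in Section 4 reproduces Aug-DGM [5, 6], whose linear convergence is known; what is new there is that the Nesterov recursion can execute it. Time-invariant two-state methods are classified in [17]. The outer loop in Section 5 uses Güler's accelerated proximal point weights [18], and is related to Catalyst and its distributed use [19, 20].

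**Notation.** All norms are Euclidean. The consensus subspace is $\mathcal C=\{\mathbf 1_n\otimes X:X\in\mathbb R^d\}$. For $x\in\mathbb R^{nd}$, we write $\bar x$ for its orthogonal projection onto $\mathcal C$, and $x^\perp=x-\bar x$. The letters $c$ and $C$ denote positive absolute constants whose values may change.

## 2 Problem Definition

### 2.1 Distributed Optimization

There are $n\ge2$ agents. Agent $i$ holds a function $f_i:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient, and the network solves

$$\min_{X\in\mathbb R^d} f(X),\qquad f=\sum_{i=1}^n f_i. \tag{1}$$

The graph is undirected and connected. Its Laplacian $\mathbf L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. Put $\kappa=\lambda_n/\lambda_2$ and $\mathcal L=\mathbf L\otimes I_d$. We use the two assumptions of [1].

**Assumption 1.** The sum $f$ is $\mu$-strongly convex. We write $Q=nL/\mu\ge1$.

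**Assumption 2.** Each $f_i$ is convex, and the solution set of (1) is nonempty and compact.

Fix a minimizer $X^*$ with value $f^*$, and let $x^*=\mathbf 1_n\otimes X^*$. For stacked vectors, put $F(x)=\sum_i f_i(x_i)$ and $G=\nabla F$. Then $G$ is $L$-Lipschitz, and $G^*=G(x^*)$ is orthogonal to $\mathcal C$.

For $u\in\mathcal C$, let $\phi(u)=F(u)-f^*$. Since $f$ is $nL$-smooth and $\|\nabla f\|^2\le2nL(f-f^*)$, expanding $f$ at the network average gives

$$\frac1n\sum_i\big(f(x_i)-f^*\big)\le\phi(\bar x)+\frac L2\|x^\perp\|^2,\qquad f(x_i)-f^*\le2\phi(\bar x)+nL\|x^\perp\|^2. \tag{2}$$

### 2.2 Distributed Nesterov Gradient Descent

Every algorithm we propose is an instance of

$$y_k=x_k+\alpha_k(x_k-x_{k-1}),\qquad x_{k+1}=y_k-\eta_k\mathcal Ly_k-\beta_kG(y_k), \tag{3}$$

with $x_{-1}=x_0$. A *schedule* is a sequence of scalars $(\alpha_k,\beta_k,\eta_k)$, fixed in advance and shared by all agents. We call it *damped* if

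$$0\le\alpha_k\le1,\qquad\beta_k\ge0,\qquad0\le\eta_k\le2/\lambda_n.$$

The value of $\alpha_0$ is immaterial. Both DNGD-SC and DNGD-C are damped instances of (3).

Throughout, $R>0$ is any number satisfying

$$R\ge\max\big\{\|x_0-x^*\|,\ \|G^*\|/L,\ \sqrt\kappa\,\|x_0^\perp\|\big\}.$$

The last entry vanishes under identical initialization, and only Theorem 1 uses it. The average error is $\Delta_k=\frac1n\sum_i(f(x_{i,k})-f^*)$. The error of each agent is at most $n\Delta_k$.

### 2.3 Problem of Interest

We consider two questions. What is the best error bound that a damped schedule can guarantee at every iteration? How much faster can (3) be when its coefficients are unrestricted and its output is read at prescribed iterations?

## 3 Sharp Rates with Damped Coefficients

The flow derived in [1], $\ddot X+\frac rt\dot X+\mathcal LX+t^{-p}G(X)=0$, suggests which coefficients to try. Its agents disagree by about $t^{-p}$. The analysis in [1] charges this disagreement to the objective at first order, but since $\nabla f(X^*)=0$, one expects a cost of only $t^{-2p}$. Balancing that cost against the optimization error $t^{p-2}$ suggests $p=2/3$. Under strong convexity one can try $p=2$.

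This reasoning is only motivation, and our proofs treat the discrete recursion directly. With $t=k+k_0$, set

$$\eta_k=\frac1{2\lambda_n},\qquad\alpha_k=\Big(1-\frac{16}t\Big)\Big(1-\frac{17}t\Big),\qquad\beta_k=\frac1{4\kappa L}\Big(\frac{k_0}t\Big)^p. \tag{4}$$

**Theorem 1.** *Let Assumption 2 hold, and run (3) with the schedule (4).*

*(i) If Assumption 1 also holds, take $p=2$ and $k_0=160\sqrt{\kappa Q}$. Then for all $k\ge1$,*

$$\Delta_k\le CLR^2\Big(\frac{\sqrt{\kappa Q}}k\Big)^4.$$

*(ii) Take $p=2/3$ and $k_0=160\sqrt\kappa$. Then for all $k\ge1$,*

$$\Delta_k\le CL\min\big\{R^2+B^2,\ R^2\ln(e+k)\big\}\Big(\frac{\sqrt\kappa}k\Big)^{4/3}.$$

*Here $B=\sup\{\|u-x^*\|:u\in\mathcal C,\ \phi(u)\le C_0LR^2\}<\infty$, where $C_0$ is an absolute constant.*

The proof is in Appendix A. Part (i) assumes convex local objectives. The proof of [1, Theorem 1] similarly relies on convexity of the penalized objective. Theorem 3 below needs no such hypothesis.

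The next theorem shows that both bounds are sharp, even among irregular and non-monotone damped schedules.

**Theorem 2.** *Fix a connected graph and $Q\ge2$. There are families $\mathcal F_{\rm sc}$ and $\mathcal F_{\rm c}$ of problems with $d=1$, $L=1$, $R=\sqrt n$ and identical initialization, as follows. The members of $\mathcal F_{\rm sc}$ satisfy Assumptions 1 and 2 with $\mu=n/Q$. The members of $\mathcal F_{\rm c}$ satisfy Assumption 2 with $B\le CR$. For every damped schedule,*

$$\limsup_{k\to\infty}\Big(\frac k{\sqrt{\kappa Q}}\Big)^{4}\sup_{\mathcal F_{\rm sc}}\Delta_k\ge cLR^2,\qquad\limsup_{k\to\infty}\Big(\frac k{\sqrt\kappa}\Big)^{4/3}\sup_{\mathcal F_{\rm c}}\Delta_k\ge cLR^2.$$

The proof is in Appendix B. Theorem 2 limits guarantees that hold at all iterations. It leaves room for faster convergence along a subsequence, which we study next.

## 4 Strong Convexity with Periodic Coefficients

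Identify a pair $(x,z)$ with the line $\ell(\tau)=(1-\tau)x+\tau z$. For $a\ne b$ and a map $\Phi$, the *move* $[a,b;\Phi]$ replaces $\ell$ by the line $\ell^+$ with

$$\ell^+(a)=\Phi(\ell(a)),\qquad\ell^+(b)=\ell(b).$$

The move returns the pair $(\ell^+(0),\ell^+(1))$.

**Lemma 1.** *Let $\Phi$ be a composition of $m\ge1$ maps of the form $u\mapsto u-\eta\mathcal Lu-\beta G(u)$. Then at most $2m+2$ iterations of (3) apply the move $[a,b;\Phi]$ to the pair $(x_k,x_{k-1})$.*

*Proof.* Suppose $(x_k,x_{k-1})=(\ell(\sigma),\ell(\sigma'))$ with $\sigma\neq\sigma'$. For $\tau\ne\sigma$, the choice $\alpha_k=(\tau-\sigma)/(\sigma-\sigma')$ gives $y_k=\ell(\tau)$. The iteration therefore updates the line at $\tau$, keeps it fixed at $\sigma$, and leaves the state $(\ell^+(\tau),\ell^+(\sigma))$.

Start from $(\sigma,\sigma')=(0,1)$ and visit $\tau=b,a,\dots,b,a,1,0$, where the pair $b,a$ occurs $m$ times. Apply the factors of $\Phi$ at these $m$ visits to $a$, and set $\eta_k=\beta_k=0$ at the other visits. Omit the first visit if $b=0$, and the penultimate visit if $a=1$. $\square$

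Let $m=\lceil2\sqrt\kappa\rceil$, so that $2\le m\le3\sqrt\kappa$. Define the Chebyshev filter

$$P=\prod_{j=1}^m\Big(I-\frac{\mathcal L}{r_j}\Big),\qquad r_j=\frac{\lambda_n+\lambda_2}2+\frac{\lambda_n-\lambda_2}2\cos\frac{(2j-1)\pi}{2m}.$$

It is the identity on $\mathcal C$. By the standard Chebyshev bound, its norm on $\mathcal C^\perp$ is at most

$$2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^m\le2e^{-4}<\rho:=\frac1{16}.$$

Put $\gamma=1/(2L)$. A *cycle* consists of the three moves

$$[0,1;I-\gamma G],\qquad[\tfrac12,0;P],\qquad[\tfrac13,\tfrac12;P].$$

It takes $T\le4m+8\le20\sqrt\kappa$ iterations.

**Theorem 3.** *Let Assumption 1 hold, with the $f_i$ possibly nonconvex. Run (3) with the periodic schedule that repeats the cycle. Then for every initial point, every agent $i$ and every $j\ge0$,*

$$f(x_{i,jT})-f^*\le2nLR^2\Big(1-\frac1{4Q}\Big)^j.$$

The proof is in Appendix C. The schedule depends only on $L$, $\lambda_2$ and $\lambda_n$.

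If $\epsilon$ is prescribed, as in [1, Theorem 1], we can set all coefficients to zero after the required number of cycles. This freezes the iterate. Every agent then has error at most $\epsilon$ at all iterations beyond $O(\sqrt\kappa\,Q\ln(nLR^2/\epsilon))$.

**Remark 1.** If $P$ is replaced by a single factor $I-\eta\mathcal L$, the cycles can be run by visiting $\tau=0,\frac12,\frac13,1$ repeatedly. The momentum coefficients are then $-\frac32,-\frac12,-\frac13,-4$. By (11) below, the points where gradients are evaluated follow the Aug-DGM recursion. Thus a 4-periodic negative momentum performs gradient tracking inside (3).

## 5 Convexity with Staged Coefficients

A cycle uses only the disagreement part $z^\perp$ of the second stored vector. It neither reads nor changes $\bar z$. We can therefore keep the previous iterate of an outer accelerated method in $\bar z$, and separate the two parts of $z$ only occasionally.

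A *stage of length* $N\ge3$ has four steps.

1. Apply $[0,1;P^N]$ and $[1,0;P^N]$.
2. Apply $[0,1;I-\gamma G]$, and then $[0,\frac1{j+1};P]$ for $j=0,\dots,N-1$.
3. Run $N-1$ cycles.
4. Repeat step 1.

Step 2 loads the bias correction into $z^\perp$ without changing $\bar z$. The next lemma says that a stage acts on the mean like a proximal step of length $N/(2L)$.

**Lemma 2.** *Let Assumption 2 hold. Suppose that $\|\bar x-x^*\|\le2R$ and $\|x^\perp\|,\|z^\perp\|\le R$. A stage of length $N$ maps $(x,z)$ to a pair $(x_+,z_+)$ with $\bar z_+=\bar z$ and $\|x_+^\perp\|,\|z_+^\perp\|\le4^{-N}R$. Moreover, for all $u\in\mathcal C$,*

$$\phi(\bar x_+)-\phi(u)\le\frac LN\Big(\|\bar x-u\|^2-\|\bar x_+-u\|^2+16^{-N}R^2\Big). \tag{5}$$

Given lengths $N_0,N_1,\dots$, define $0=A_0<A_1<\cdots$ and the associated weights by

$$(A_{s+1}-A_s)^2=N_sA_{s+1},\qquad\vartheta_s=1-\frac{A_s}{A_{s+1}},\qquad\omega_s=\frac{\vartheta_{s+1}(1-\vartheta_s)}{\vartheta_s}.$$

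For $s=0,1,\dots$, the *staged schedule* runs a stage of length $N_s$ and then one iteration with $(\alpha,\beta,\eta)=(\omega_s,0,0)$.

**Theorem 4.** *Let Assumption 2 hold.*

*(i) Use the staged schedule with $N_s=\lceil\log_2(4n(s+1))\rceil$. At every iteration $k$ at which a stage ends, every agent satisfies*

$$f(x_{i,k})-f^*\le\frac{C\kappa LR^2\ln(nk)}{k^2}.$$

*The next such iteration follows within $C\sqrt\kappa\ln(nk)$ steps.*

*(ii) Let Assumption 1 also hold. For $0<\epsilon\le LR^2$, put $N=\lceil\log_2(8nQLR^2/\epsilon)\rceil$. There is a schedule, depending only on $L,\lambda_2,\lambda_n,Q,N$, under which $f(x_{i,k})-f^*\le\epsilon$ for all $i$ and all*

$$k\ge C\sqrt{\kappa Q\min\{Q,N\}}\;N.$$

Lemma 2 and Theorem 4 are proved in Appendices D and E.

**Remark 2.** D-NC and APM-C take one gradient step per consensus phase of logarithmic length. A stage takes logarithmically many gradient steps in a comparable number of rounds, which explains the gain. In exchange, it uses more gradient evaluations than APM-C. Theorems 3 and 4 assume exact arithmetic and make no claim about iterates inside a cycle or a stage.

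## 6 Conclusion

For damped schedules, the best rates valid at every iteration are $(\sqrt{\kappa Q}/k)^4$ for strongly convex problems and $(\sqrt\kappa/k)^{4/3}$ for convex problems. With unrestricted coefficients and prescribed output times, the same two-vector recursion converges linearly in the first case and at rate $\kappa\ln(nk)/k^2$ in the second. We do not know whether (3) can close the remaining gap of order $\sqrt{\ln\epsilon^{-1}}$ to the optimal methods with more memory.

## Appendix A. Proof of Theorem 1

For $k\ge-2$, put $t=k+k_0$, $q_k=t/k_0$ and $\theta_k=16/t$, and define $\beta_k$ by (4). Let $\mathcal A=\mathcal L/(2\lambda_n)$, and let $h\in\mathcal C^\perp$ solve $\mathcal Ah=G^*$. Then $\|h\|\le2\kappa LR$. Since $k_0\ge160$, for $k\ge0$ and $k-2\le j\le k$ we have

$$\theta_j\le\frac19,\qquad\beta_j\le\frac1{2\kappa L},\qquad\beta_j\|h\|\le Rq_k^{-p}.$$

Define $D(x)=F(x)-f^*-\langle G^*,x-x^*\rangle$. This function is convex and $L$-smooth, and it equals $\phi$ on $\mathcal C$. It satisfies $0\le D(x)\le\frac L2\|x-x^*\|^2$ and $\|\nabla D\|^2\le2LD$. Expanding $D$ at $x$ therefore gives $\phi(\bar x)\le2D(x)+L\|x^\perp\|^2$.

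We subtract the expected bias $-\beta_{k-1}h$ from the iterate and set

$$\xi_k=x_k-x^*+\beta_{k-1}h,\qquad\zeta_k=\xi_{k-1}+\frac{\xi_k-\xi_{k-1}}{\theta_{k-1}},$$

$$\Pi_k=\xi_k^\top\mathcal A\xi_k+2\beta_{k-1}D(x_k),\qquad V_k=\Pi_k+\theta_{k-1}^2\|\zeta_k\|^2.$$

We have $\xi_k^\top\mathcal A\xi_k\ge\|\xi_k^\perp\|^2/(2\kappa)\ge\beta_{k-1}L\|\xi_k^\perp\|^2$ and $\|x_k^\perp\|^2\le2\|\xi_k^\perp\|^2+2R^2q_k^{-2p}$. With (2), these give

$$\Delta_k\le E_k:=\phi(\bar x_k)+\frac L2\|x_k^\perp\|^2\le\frac{3\Pi_k}{\beta_{k-1}}+3LR^2q_k^{-2p}. \tag{6}$$

**One step.** Fix $k\ge0$. The function

$$\Psi(\xi)=\tfrac12\xi^\top\mathcal A\xi+\beta_kD(x^*+\xi-\beta_kh)$$

is convex and $1$-smooth. For $v=y_k-x^*+\beta_kh$, recursion (3) reads $\xi_{k+1}=v-\nabla\Psi(v)$. Smoothness and convexity at $v$ imply, for every $u$,

$$2\Psi(\xi_{k+1})+\|\xi_{k+1}-u\|^2\le2\Psi(u)+\|v-u\|^2.$$

Take $u=(1-\theta_k)\xi_k$. The left side is then $V_{k+1}$. We bound the two terms on the right in turn.

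First, $(1-\theta_k)\beta_{k-1}\le\beta_k\le\beta_{k-1}$, so $\sigma=(\beta_k-(1-\theta_k)\beta_{k-1})/\theta_k$ lies in $[0,\beta_k]$. We also have

$$x^*+u-\beta_kh=(1-\theta_k)x_k+\theta_k(x^*-\sigma h).$$

Convexity of $D$ yields $2\Psi(u)\le(1-\theta_k)\Pi_k+\theta_k\beta_kLR^2q_k^{-2p}$.

Second, $v=\xi_k+\alpha_k(\xi_k-\xi_{k-1})+\varepsilon_kh$, where

$$\varepsilon_k=(\beta_k-2\beta_{k-1}+\beta_{k-2})-(1-\alpha_k)(\beta_{k-2}-\beta_{k-1}).$$

Use the mean value theorem with $p\le2$, $t\ge160$ and $1-\alpha_k\le33/t$. The first term lies in $[0,7\beta_k/t^2]$ and the subtracted term lies in $[0,70\beta_k/t^2]$. Hence $|\varepsilon_k|\le\theta_k^2\beta_k$. By (4), $\alpha_k(\xi_k-\xi_{k-1})=\theta_k(1-\theta_k)(\zeta_k-\xi_k)$, so

$$v-u=\theta_k\big[(1-\theta_k)\zeta_k+\theta_k(\xi_k+\varepsilon_kh/\theta_k^2)\big].$$

Convexity of the squared norm now gives

$$V_{k+1}\le(1-\theta_k)\big(\Pi_k+\theta_k^2\|\zeta_k\|^2\big)+\theta_k\Big[\theta_k^2\big(\|\xi_k\|+Rq_k^{-p}\big)^2+\beta_kLR^2q_k^{-2p}\Big]. \tag{7}$$

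Since $\theta_k\le\theta_{k-1}$ and $\|\xi_k\|\le\|x_k-x^*\|+Rq_k^{-p}$, it follows that

$$V_{k+1}\le(1-\theta_k)V_k+\theta_k\Big[2\theta_k^2\|x_k-x^*\|^2+(8\theta_k^2+\beta_kL)R^2q_k^{-2p}\Big]. \tag{8}$$

**Initial value.** We have $\|\xi_0\|\le2R$, $\|\zeta_0\|\le3R$ and $\theta_0^2\le\beta_0L/25$. Moreover,

$$\xi_0^\top\mathcal A\xi_0\le\|x_0^\perp\|^2+2\beta_{-1}^2\langle h,G^*\rangle\le R^2/\kappa+2\beta_{-1}LR^2.$$

Thus $V_0\le C\beta_0LR^2$.

We will use the following fact twice. If $0\le s\le6$ and $V_{k+1}\le(1-8/t)V_k+Mq_k^{-s}/t$ for all $k\ge0$, then $V_k\le\max\{V_0,M\}q_k^{-s}$. This follows by induction, because $1-7/t\le(1+1/t)^{-s}$.

**Part (i).** Here $\beta_k=25Q\theta_k^2/L$, and strong convexity gives $\|x_k-x^*\|^2\le2QE_k/L$. By (6),

$$2\theta_k^2\|x_k-x^*\|^2\le\tfrac4{25}\beta_kE_k\le\tfrac12\Pi_k+\beta_kLR^2q_k^{-4}.$$

So (8) becomes $V_{k+1}\le(1-8/t)V_k+C\beta_0LR^2q_k^{-6}/t$. Hence $V_k\le C\beta_0LR^2q_k^{-6}$, and (6) gives $\Delta_k\le CLR^2q_k^{-4}$. Since $q_k\ge k/k_0$, this proves (i).

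**Part (ii).** Here $\beta_kLq_k^{-4/3}=25\theta_k^2$. Put $W_k=V_k/\theta_{k-1}^2$. Divide (7) by $\theta_k^2$, and use $(1-\theta_k)/\theta_k^2\le1/\theta_{k-1}^2$ and Young's inequality. This gives

$$W_{k+1}\le W_k-\theta_k\|\zeta_k\|^2+\theta_k\big(1+q_k^{-2/3}/25\big)\|\xi_k\|^2+51\theta_kR^2.$$

Since $\xi_{k+1}=(1-\theta_k)\xi_k+\theta_k\zeta_{k+1}$, we also have

$$\|\xi_{k+1}\|^2-\theta_k\|\zeta_{k+1}\|^2\le(1-\theta_k)\|\xi_k\|^2.$$

Let $Z_k=W_k+\|\xi_k\|^2-\theta_{k-1}\|\zeta_k\|^2$, which is at least $\frac12W_k+\|\xi_k\|^2$. Adding the last two inequalities yields

$$Z_{k+1}\le\big(1+2(\theta_{k-1}-\theta_k)+\theta_kq_k^{-2/3}/25\big)Z_k+51\theta_kR^2.$$

As $\sum_k\theta_kq_k^{-2/3}\le25$, the product of the factors multiplying $Z_k$ is at most $e^2$. Also $Z_0\le CR^2$ and $\sum_{j<k}\theta_j\le1+16\ln q_k$. Hence $W_k\le CR^2\ln(eq_k)$, and (6) gives

$$E_k\le C_0LR^2q_k^{-4/3}\ln(eq_k)\le C_0LR^2$$

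for an absolute constant $C_0$. This proves the bound with the logarithm.

It also shows that $\|x_k-x^*\|^2\le B^2+2C_0R^2$. Here $B$ is finite because a convex function with a nonempty compact set of minimizers has bounded sublevel sets. Substituting into (8) gives

$$V_{k+1}\le(1-8/t)V_k+C\beta_0L(R^2+B^2)q_k^{-2}/t.$$

Therefore $V_k\le C\beta_0L(R^2+B^2)q_k^{-2}$, and (6) completes the proof. $\square$

## Appendix B. Proof of Theorem 2

Choose $v\in\mathbb R^n$ with $\mathbf Lv=\lambda_2v$ and $\|v\|^2=n$. Consider three kinds of problems, each with minimizer $0$:

- $\mathcal H$: $f_i(X)=\frac12(X-v_i)^2$, with $x_0=0$.
- $\mathcal Q_a$: $f_i(X)=\frac a2X^2$, with $x_0=\mathbf 1_n$.
- $\mathcal S_a$: $f_i(X)=\frac a2X^2+\frac{1-a}2\max\{|X|-1,0\}^2$, with $x_0=\mathbf 1_n$.

Set

$$\mathcal F_{\rm sc}=\{\mathcal H\}\cup\{\mathcal Q_a:1/Q\le a\le2/Q\},\qquad\mathcal F_{\rm c}=\{\mathcal H\}\cup\{\mathcal S_a:0<a\le1\}.$$

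Every problem in $\mathcal F_{\rm c}$ has $f(X)-f^*\ge\frac n2\max\{|X|-1,0\}^2$, so $B\le CR$.

Let $p=2$ for $\mathcal F_{\rm sc}$ and $p=2/3$ for $\mathcal F_{\rm c}$. Suppose that, for some $M>0$ and all large $k$, we have $\sup\Delta_k\le\frac n2M^2k^{-2p}$ over the family. It suffices to show that $M\ge c\kappa Q$ in the first case and $M\ge c\kappa^{1/3}$ in the second.

For $k>j$, let $\Gamma_{k,j}=\sum_{i=j}^{k-1}\alpha_{j+1}\cdots\alpha_i$, where an empty product equals $1$. The summands are nonnegative and nonincreasing. Thus $\Gamma_{k,j}$ is nondecreasing in $k$, while $\Gamma_{k,j}/(k-j)$ is nonincreasing and at most $1$. Any scalar recursion $w_{j+1}=w_j+\alpha_j(w_j-w_{j-1})-u_j$ satisfies

$$w_k=w_l+\alpha_l\Gamma_{k,l}(w_l-w_{l-1})-\sum_{j=l}^{k-1}\Gamma_{k,j}u_j\qquad(k>l).$$

**The problem $\mathcal H$ limits the step sizes.** Here $x_k=s_kv$, $y_k=\tilde s_kv$ and $\Delta_k=\frac n2s_k^2$. So there is $K\ge1$ such that $|s_j|\le Mj^{-p}$ and $|\tilde s_j|\le4Mj^{-p}\le\frac12$ for $j\ge K$. The sequence $s_j$ obeys the scalar recursion with $u_j=\eta_j\lambda_2\tilde s_j-\beta_j(1-\tilde s_j)$. Since $\eta_j\lambda_2\le2/\kappa$, for $K\le l<k$ we obtain

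$$\sum_{j=l}^{k-1}\Gamma_{k,j}\beta_j\le2\big(|s_k|+|s_l|+k|s_l-s_{l-1}|\big)+\frac{16M}\kappa\sum_{j=l}^{k-1}(k-j)j^{-p}. \tag{9}$$

On $\mathcal Q_a$ and $\mathcal S_a$ all agents coincide. Writing $x_k=w_k\mathbf 1_n$ and $y_k=\tilde w_k\mathbf 1_n$, we have

$$w_k=1-\sum_{j<k}\Gamma_{k,j}\beta_jf_1'(\tilde w_j),\qquad\tilde w_k=1-\sum_{j<k}\Gamma_{k+1,j}\beta_jf_1'(\tilde w_j).$$

**Convex case.** Take $l=K$ in (9). For large $k$,

$$\sum_{j<k}\Gamma_{k,j}\beta_j\le O(k)+48Mk^{4/3}/\kappa\le50Mk^{4/3}/\kappa.$$

Fix such a $k$, large enough that $a=\kappa/(100Mk^{4/3})\le1$, and consider $\mathcal S_a$. Induction on $j$ shows that $\tilde w_j\in[\frac12,1]$ for $j<k$. It follows that $w_k\in[\frac12,1]$. Hence $na/8\le\Delta_k\le\frac n2M^2k^{-4/3}$, which gives $M^3\ge\kappa/400$.

**Strongly convex case.** Take $k=3l$ in (9). The first term on the right tends to zero as $l\to\infty$. After enlarging $K$, we therefore have

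$$\sum_{j=l}^{3l-1}\Gamma_{3l,j}\beta_j\le33M/\kappa\qquad(l\ge K).$$

For $l\le j<2l$ and $k>j$, the two monotonicity properties of $\Gamma$ give $\Gamma_{k,j}\le(k/l)\Gamma_{3l,j}$.

Put $r=6^4/Q$, and suppose for a contradiction that $\tau:=33Mr/\kappa\le1/32$. On $\mathcal Q_a$, both $w_k$ and $\tilde w_k$ are polynomials in $a$ that equal $1$ at $a=0$. We bound them on the complex disc $|a|\le r$.

Choose $H$, independent of $k$ and $a$, such that $1+r\sum_{j<K}\Gamma_{k+1,j}\beta_j|\tilde w_j|\le Hk/2$ on this disc for all $k\ge K$. Suppose that $|\tilde w_j|\le Hj^2$ for $K\le j<k$. Splitting these indices into blocks $[l,2l)$ with $l=K,2K,4K,\dots$ gives

$$|w_k|,\ |\tilde w_k|\le\frac{Hk}2+\sum_{l=2^iK<k}\frac{k+1}l\,\tau\cdot4Hl^2\le\frac{Hk}2+16\tau Hk^2\le Hk^2.$$

By induction, this bound holds for all $k\ge K$.

Now let $k=6^N$ with $N$ large, and let $\pi$ be the Taylor polynomial of $w_k$ of degree $N$ at $a=0$. On $[1/Q,2/Q]$, Cauchy's estimates give $|\pi-w_k|\le Hk^2(2/6^4)^N$. On the same interval, $\Delta_k=\frac{na}2w_k^2$ gives $|w_k|\le\sqrt QMk^{-2}$.

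By Chebyshev's extremal inequality, a polynomial of degree at most $N$ satisfies $|\pi(0)|\le(3+\sqrt8)^N\max_{[1/Q,2/Q]}|\pi|$. Since $3+\sqrt8<6$,

$$1=|\pi(0)|\le\sqrt QM6^{-N}+H3^{-N}.$$

This fails for large $N$. Therefore $M>\kappa Q/(1056\cdot6^4)$. $\square$

## Appendix C. Proof of Theorem 3

Apply a cycle to $(x,z)$, and write $w=x-\gamma G(x)$. The final line has

$$\ell(\tfrac12)=\tfrac12P(w+z),\qquad\ell(\tfrac13)=\tfrac13P\big(w+P(w+z)\big).$$

Since $\ell(0)=3\ell(\frac13)-2\ell(\frac12)$ and $\ell(0)+\ell(1)=2\ell(\frac12)$, the output satisfies

$$x_+=P^2w-P(I-P)z,\qquad x_++z_+=P(w+z). \tag{10}$$

In particular, $\bar x_+=\bar x-\gamma\overline{G(x)}$ and $\bar z_+=\bar z$.

Let $(x^j,z^j)$ be the pair after $j$ cycles. Eliminating $z$ from two consecutive copies of (10) gives

$$x^{j+2}=2Px^{j+1}-P^2x^j-\gamma P^2\big(G(x^{j+1})-G(x^j)\big). \tag{11}$$

This is the form of Aug-DGM given in [6, eq. (15)].

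Put $e_j=\|(x^j)^\perp\|$, $d_j=\|\bar x^{j+1}-\bar x^j\|$ and $S_j=e_j^2+3e_{j+1}^2$. We have $\gamma\|G(x^{j+1})-G(x^j)\|\le d_j+e_j+e_{j+1}$. With $\rho=1/16$, equation (11) therefore implies

$$256e_{j+2}\le33e_{j+1}+2e_j+d_j.$$

By the Cauchy–Schwarz inequality, $3e_{j+2}^2\le\frac1{600}(33e_{j+1}^2+2e_j^2+d_j^2)$. We have thus shown that

$$\bar x^{j+1}=\bar x^j-\gamma\overline{G(x^j)},\qquad e_j^2\le S_j,\qquad S_{j+1}\le\tfrac12S_j+\tfrac1{100}d_j^2. \tag{12}$$

Let $g=\overline{G(\bar x^j)}$ and $\hat g=\overline{G(x^j)}$. Then $\|g-\hat g\|\le Le_j$ and $d_j=\gamma\|\hat g\|$. Smoothness and the identity $2\langle g,\hat g\rangle=\|g\|^2+\|\hat g\|^2-\|g-\hat g\|^2$ give

$$\phi(\bar x^{j+1})\le\phi(\bar x^j)-\frac{\|g\|^2}{4L}-\frac L2d_j^2+\frac L4e_j^2.$$

By (12), the quantity $U_j=\phi(\bar x^j)+LS_j$ satisfies

$$U_{j+1}\le\phi(\bar x^j)-\frac{\|g\|^2}{4L}+\frac34LS_j\le U_j. \tag{13}$$

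No convexity has been used so far.

Under Assumption 1, $\phi$ is $(L/Q)$-strongly convex on $\mathcal C$, so $\|g\|^2\ge2L\phi(\bar x^j)/Q$. Hence $U_{j+1}\le(1-\frac1{4Q})U_j$.

Initially $x^0=z^0=x_0$ and $\|G(x_0)\|\le2LR$. Then (10) gives $e_1\le R/8$, so $U_0\le2LR^2$. By (2), the error of each agent after $j$ cycles is at most $nU_j$. $\square$

## Appendix D. Proof of Lemma 2

Let $(x^0,z^0)$ be the pair after step 1, and $(x^1,z^1)$ the pair after step 2. For $j\ge2$, let $(x^j,z^j)$ be the pairs produced by successive cycles. We continue this sequence beyond $j=N$ for the analysis only. Define $e_j$ and $d_j$ as in Appendix C, and put $w^j=x^j-\gamma G(x^j)$.

**Loading the correction.** Step 1 preserves both means and gives $e_0,\|(z^0)^\perp\|\le\rho^NR$. Hence $\|G(x^0)\|\le4LR$ and $\|(w^0)^\perp\|\le3R$.

The move $[0,\frac1{j+1};P]$ sends $(x,z)$ to $(Px,\ z+j(I-P)x)$. Therefore

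$$x^1=P^Nw^0,\qquad z^1=z^0+\sum_{j<N}j(I-P)P^jw^0. \tag{14}$$

By (10) and (14), the mean of the second vector is preserved by all four steps.

Using $(I-P)^2\sum_{j<N}jP^j=P-NP^N+(N-1)P^{N+1}$ in (10), we find

$$x^2=P^2(w^1-w^0)-P(I-P)z^0+P\big(NI-(N-1)P\big)x^1.$$

The number $\delta=3N\rho^NR$ bounds $e_0$, $\|(z^0)^\perp\|$ and $Ne_1$. It follows that

$$e_2\le\rho^2(d_0+4\delta)+4\rho\delta\le d_0/256+\delta/3.$$

Set $S_0=4\delta^2$, and $S_j=e_j^2+3e_{j+1}^2$ for $j\ge1$. The last bound shows that (12) holds for $j=0$. For $j\ge1$ it holds by Appendix C. So (13) holds for all $j\ge0$.

**The inequality (5).** Let $u\in\mathcal C$. Convexity and smoothness of $F$ at $x^j$ give

$$\begin{aligned}\phi(\bar x^{j+1})-\phi(u)&\le\langle G(x^j),\bar x^{j+1}-u\rangle+\tfrac L2(d_j^2+e_j^2)\\&=L\big(\|\bar x^j-u\|^2-\|\bar x^{j+1}-u\|^2\big)-\tfrac L2d_j^2+\tfrac L2e_j^2.\end{aligned}$$

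Adding $3L$ times the last inequality of (12) yields

$$U_{j+1}-\phi(u)\le L\big(\|\bar x^j-u\|^2-\|\bar x^{j+1}-u\|^2\big)+2L(S_j-S_{j+1}).$$

Sum over $0\le j<N$, and use $\phi(\bar x^N)\le U_N\le U_{j+1}$. For $N\ge3$ we have $2S_0=72N^2256^{-N}R^2\le16^{-N}R^2$. Since $\bar x_+=\bar x^N$, this proves (5).

**Disagreement.** We have $U_j\le U_0\le3LR^2$, so $e_j\le2R$. The inequality $\|\nabla D\|^2\le2LD$ from Appendix A gives

$$\|G(x^j)-G^*\|\le\sqrt{2L\phi(\bar x^j)}+Le_j\le\sqrt{3LU_j}\le3LR.$$

Thus $\gamma\|G(x^j)\|\le2R$. Put $b_j=\|(x^j+z^j)^\perp\|$. By (14) and (10),

$$b_1\le4\rho^NR+\frac{3\rho(1+\rho)}{(1-\rho)^2}R\le R,\qquad b_{j+1}\le\rho(b_j+2R)\quad(j\ge1).$$

So $b_N\le R$ and $\|(z^N)^\perp\|\le3R$. Step 4 reduces both disagreements to at most $3\rho^NR\le4^{-N}R$. $\square$

## Appendix E. Proof of Theorem 4

By Lemma 1, a stage of length $N$ and the iteration after it together take at most

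$$4(2mN+2)+4+N(2m+2)+(N-1)(4m+8)+1\le19mN\le57\sqrt\kappa\,N$$

iterations.

**The outer recursion.** Consider a finite or infinite run of the staged schedule with

$$3\le N_s\le N_{s+1}\le N_s+1,\qquad\nu:=\sum_s(s+1)^216^{-N_s}\le1.$$

Let it start from a pair $(x,x)$ with $\|\bar x-x^*\|\le R$ and $\|x^\perp\|\le R$. The definition of $A_s$ gives

$$\vartheta_s^2=\frac{N_s}{A_{s+1}},\qquad\tfrac12\sqrt{N_s}\le\sqrt{A_{s+1}}-\sqrt{A_s}\le\sqrt{N_s}. \tag{15}$$

In particular, $A_{s+1}\le(s+1)^2N_s$ and $0\le\omega_s\le2$.

Let $p_0=v_0=\bar x$. Let $p_{s+1}$ be the mean of the first vector after stage $s$, and put $v_{s+1}=p_s+(p_{s+1}-p_s)/\vartheta_s$. Stages preserve the mean of the second vector. By the choice of $\omega_s$, stage $s$ therefore starts with means

$$\big((1-\vartheta_s)p_s+\vartheta_sv_s,\ \ p_s\big).$$

Both lie in the convex hull of $v_0,\dots,v_s$.

Let $Y_s=A_s\phi(p_s)/L+\|v_s-x^*\|^2$. If Lemma 2 applies at stage $s$, take $u=(1-\vartheta_s)p_s+\vartheta_sx^*$ in (5). Convexity of $\phi$ gives

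$$\phi(p_{s+1})\le(1-\vartheta_s)\phi(p_s)+\frac L{N_s}\Big(\vartheta_s^2\|v_s-x^*\|^2-\vartheta_s^2\|v_{s+1}-x^*\|^2+16^{-N_s}R^2\Big).$$

Multiplying by $A_{s+1}/L$ yields $Y_{s+1}\le Y_s+(s+1)^216^{-N_s}R^2$.

As long as the lemma has applied, all $v_j$ therefore stay within $2R$ of $x^*$. The next stage also starts with disagreements at most $5\cdot4^{-N_s}R\le R$. By induction, the lemma applies at every stage, and

$$Y_s\le Y_0+\nu R^2\le2R^2. \tag{16}$$

**Part (i).** The stated lengths satisfy the conditions above. Let $k$ be the iteration at which $s\ge1$ stages have been completed. By (2), (16) and Lemma 2,

$$f(x_{i,k})-f^*\le\frac{4LR^2}{A_s}+n16^{-N_{s-1}}LR^2\le\frac{5LR^2}{A_s}.$$

The last step uses $A_s\le s^2N_{s-1}$ and $2^{N_{s-1}}\ge4ns$. By (15),

$$k\le57\sqrt\kappa\sum_{j<s}N_j\le114\sqrt{\kappa N_{s-1}A_s}.$$

Since $N_{s-1}\le N_s\le C\ln(nk)$, both claims follow.

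**Part (ii).** If $N>Q$, apply Theorem 3 with $\lceil4QN\rceil$ cycles. This reaches accuracy $\epsilon$ in $O(\sqrt\kappa\,QN)$ iterations.

Now suppose $N\le Q$, and put $K=\lceil4\sqrt{Q/N}\rceil$. An *epoch* consists of the first $K$ stages of the staged schedule with $N_s\equiv N$, with the final coefficient $\omega_{K-1}$ replaced by $0$. It ends in a pair of the form $(x,x)$.

Since $2^N\ge16Q$ and $K\le3\sqrt Q$, we have $\nu\le K^316^{-N}\le2^{-N}$. By (15), $A_K\ge K^2N/4\ge4Q$. Strong convexity and (16) give

$$\|p_K-x^*\|^2\le\frac{2Q}L\phi(p_K)\le\tfrac12\big(\|p_0-x^*\|^2+2^{-N}R^2\big).$$

So each epoch restores the starting conditions for the next one. After $N$ epochs, $\|\bar x-x^*\|^2\le2^{1-N}R^2$ and $\|x^\perp\|\le4^{-N}R$. By (2), every agent then has error at most $3\cdot2^{-N}LR^2\le\epsilon$. The total cost is at most $57\sqrt\kappa\,KN^2=O(\sqrt{\kappa Q}\,N^{3/2})$ iterations.

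In either case, set all later coefficients to zero. $\square$

## References

[1] Z. Ren, L. Wang and G. Shi, "Distributed Nesterov Flows for Multi-agent Optimization," arXiv:2604.17311, 2026.

[2] A. Nedić and A. Ozdaglar, "Distributed Subgradient Methods for Multi-agent Optimization," *IEEE Transactions on Automatic Control*, vol. 54, 2009.

[3] K. Yuan, Q. Ling and W. Yin, "On the Convergence of Decentralized Gradient Descent," *SIAM Journal on Optimization*, vol. 26, 2016.

[4] W. Shi, Q. Ling, G. Wu and W. Yin, "EXTRA: An Exact First-order Algorithm for Decentralized Consensus Optimization," *SIAM Journal on Optimization*, vol. 25, 2015.

[5] J. Xu, S. Zhu, Y. C. Soh and L. Xie, "Augmented Distributed Gradient Methods for Multi-agent Optimization under Uncoordinated Constant Stepsizes," *IEEE Conference on Decision and Control*, 2015.

[6] S. A. Alghunaim, E. K. Ryu, K. Yuan and A. H. Sayed, "Decentralized Proximal Gradient Algorithms with Linear Convergence Rates," arXiv:1909.06479.

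[7] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[8] A. S. Berahas, R. Bollapragada, N. S. Keskar and E. Wei, "Balancing Communication and Computation in Distributed Optimization," arXiv:1709.02999.

[9] H. Li, C. Fang, W. Yin and Z. Lin, "Decentralized Accelerated Gradient Methods with Increasing Penalty Parameters," arXiv:1810.01053.

[10] D. Kovalev, A. Salim and P. Richtárik, "Optimal and Practical Algorithms for Smooth and Strongly Convex Decentralized Optimization," arXiv:2006.11773.

[11] H. Ye, L. Luo, Z. Zhou and T. Zhang, "Multi-consensus Decentralized Accelerated Gradient Descent," *Journal of Machine Learning Research*, vol. 24, 2023.

[12] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié, "Optimal Algorithms for Smooth and Strongly Convex Distributed Optimization in Networks," *International Conference on Machine Learning*, 2017.

[13] D. Jakovetić, J. Xavier and J. M. F. Moura, "Fast Distributed Gradient Methods," *IEEE Transactions on Automatic Control*, vol. 59, 2014.

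[14] H. Li and Z. Lin, "Accelerated Gradient Tracking over Time-varying Graphs for Decentralized Optimization," *Journal of Machine Learning Research*, vol. 25, 2024.

[15] W. Su, S. Boyd and E. Candès, "A Differential Equation for Modeling Nesterov's Accelerated Gradient Method: Theory and Insights," *Journal of Machine Learning Research*, vol. 17, 2016.

[16] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi and S. U. Stich, "A Unified Theory of Decentralized SGD with Changing Topology and Local Updates," *International Conference on Machine Learning*, 2020.

[17] A. Sundararajan, B. Van Scoy and L. Lessard, "A Canonical Form for First-Order Distributed Optimization Algorithms," arXiv:1809.08709.

[18] O. Güler, "New Proximal Point Algorithms for Convex Minimization," *SIAM Journal on Optimization*, vol. 2, 1992.

[19] H. Lin, J. Mairal and Z. Harchaoui, "A Universal Catalyst for First-Order Optimization," arXiv:1506.02186.

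[20] H. Li and Z. Lin, "Revisiting EXTRA for Smooth Distributed Optimization," arXiv:2002.10110.
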